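# How Many Prices Does a Two-Sided Queue Need When Agents Can Wait?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by riders who sit out a price surge, we study the two-sided queue of Varma, Bumpensanti, Maguluri and Wang when customers and servers may postpone joining, at a linear cost, until the price improves. With myopic agents, two prices per type give a profit loss of $O(\eta^{1/3})$, where $\eta$ scales the arrival rates. We consider *surcharge policies*, which post the fluid price when a queue is empty and worsen it monotonically as that queue grows. The two-price policy is one of them. Values are private, bounded and regular, moves are public, and waiting agents see the current price in random order.

On a single link, we prove that every surcharge policy with $K$ prices per type loses $\Omega(\eta^{1/3}+\sqrt{\eta/K})$ in every perfect Bayesian equilibrium. In particular, the two-price policy loses $\Omega(\sqrt\eta)$, the order of static pricing. Conversely, on every bipartite network and for every $K\ge2$, a capped linear surcharge with max-weight matching on the non-redundant edges loses $O(\eta^{1/3}+\sqrt{\eta/K})$ in every equilibrium. Within this class, order $\eta^{1/3}$ prices therefore suffice for the cube-root rate, and are necessary already on a single link. No posted-price policy beats that rate.

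*Key words:* queueing, dynamic pricing, forward-looking agents, max-weight matching

## 1. Introduction

Pricing models for queues usually show an arriving agent one price, which he accepts or rejects. On a ride-hailing or delivery platform he has a third option: he can keep the application open and join when the price improves. This paper asks what that option does to simple dynamic pricing policies.

We work in the model of Varma et al. (2023). Customer and server types are the vertices of a bipartite graph. An operator posts prices, matches compatible agents and pays for the time they spend in queue. When arrival rates are scaled by $\eta$, static prices lose order $\sqrt\eta$ against the fluid benchmark. Varma et al. show that a second price, posted whenever a queue exceeds a threshold, reduces the loss to $O(\eta^{1/3})$.

Their two prices differ by order $\eta^{-1/3}$, and the queue returns to its threshold in a time of order $\eta^{-1/3}$. The gain from waiting for the better price is thus comparable to the cost of waiting, however large the market is. We let agents act on this incentive and ask how many prices the operator then needs.

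There are two difficulties. First, waiting agents form a second backlog outside the queues, and prices do not respond to it. Second, these agents can coordinate. They may all hold back to bring the price down, or all join because each expects the others to. We do not compute equilibria. Our bounds follow from a few explicit deviations, so they hold for all equilibria, including asymmetric and history-dependent ones.

### 1.1. Summary of Results

Section 2 defines the game and shows that an equilibrium exists. Values are independent, bounded and regular, and the fluid solution is interior. All moves are public, and waiting agents are polled in random order. A surcharge policy starts from the fluid prices and adds a nondecreasing function of the agent's own queue length.

In Section 3.2 we propose a ramp policy with $K$ equally spaced prices. For $2\le K\le\eta^{1/3}$, it loses $O(\sqrt{\eta/K})$ in every equilibrium, on every bipartite graph (Theorem 1).

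In Section 3.3 we show that every posted-price policy loses $\Omega(\eta^{1/3})$ (Proposition 3). We then prove our main result: on a single link, every surcharge policy with $K$ prices loses $\Omega(\sqrt{\eta/K})$ in every equilibrium (Theorem 2). This determines the optimal order of the loss among such policies on a single link, for every $K\ge 2$.

### 1.2. Literature Review

**Dynamic Pricing with Few Prices.** Kim and Randhawa (2018) introduced the cube-root rate and a two-price policy for a single-server queue. In that setting two prices fall short only by a logarithmic factor; see also Qu and Varma (2026). Two prices attain the cube-root rate in two-sided networks (Varma et al. 2023), even if servers can misreport their types (Varma, Castro and Maguluri 2020). In these papers an agent decides on arrival. We show that letting him wait makes the cost of using few prices polynomial in $\eta$.

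**Forward-Looking Agents.** The closest work is Chen and Hu (2020), whose buyers and sellers of a single product can wait for better prices. They bound the profit by mechanism design and show that fixed prices with compensation for waiting are asymptotically optimal. Chen and Farias (2018) design prices under which strategic customers do not wait. Freund and van Ryzin (2021) study how volatile ride-hailing prices induce riders to wait. Che and Choi (2025) derive an optimal dynamic auction for one good with exogenous supply. Our upper bound reaches the cube-root rate on general networks and in all equilibria. We know of no earlier lower bound on the number of prices in this setting.

**Methods.** We use the payment identity of Myerson (1981), and we adapt the max-weight drift estimate of Varma et al. (2023). Lemma 2 bounds utility and revenue separately, as in Feldman, Gravin and Lucier (2015). Ashlagi et al. (2022) similarly bound the loss in a waiting list by the size of a price step. The unraveling behind Theorem 2 resembles the Coase conjecture (Gul, Sonnenschein and Wilson 1986), although our operator is fully committed to its policy.

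### 1.3. Notation

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the graph, the demand and supply curves and the waiting costs. They never depend on $\eta$, $K$, the policy or the equilibrium. For a random sequence $(x_t)$ and a horizon $T$, we write $\langle x\rangle=\frac1T\sum_{t=1}^T\mathbb E[x_t]$. Terms $o(1)$ refer to $T\to\infty$ with everything else fixed.

## 2. Model

### 2.1. Fluid Model

Let $(V,E)$ be a bipartite graph of types. Put $\sigma_k=1$ for a customer type and $\sigma_k=-1$ for a server type. A *single link* has one type on each side. Given inverse demand curves $F_j$ and inverse supply curves $G_i$, the fluid problem is

$$
\gamma^*=\max_{\chi\in\mathbb R_+^E}\ \sum_j\lambda_jF_j(\lambda_j)-\sum_i\mu_iG_i(\mu_i),\qquad \lambda_j=\sum_i\chi_{ij},\quad \mu_i=\sum_j\chi_{ij}.
$$

Let $r_k$ and $p_k$ be the optimal rate and price of type $k$, so that $\gamma^*=\sum_k\sigma_kp_kr_k$. Fix an optimal $\chi^*$ with maximal support $E^*$, the set of non-redundant edges. We write $k\sim l$ for adjacency in $E^*$.

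The *surplus* $u$ of a customer is his valuation minus $p_k$. That of a server is $p_k$ minus his cost. Let $\rho_k(u)$ be the unscaled arrival rate of type $k$ agents with surplus at least $u$. Thus $\rho_k$ is the demand or supply curve centered at the fluid price, and $\rho_k(0)=r_k$. An agent is *eligible* if $u>0$.

**Assumption 1.** *The surplus of type $k$ ranges over a compact interval $[\underline u_k,\bar u_k]$ with $\underline u_k<0<\bar u_k$. On this interval $\rho_k$ is twice continuously differentiable, $\rho_k'<0$ and $\rho_k(\bar u_k)=0$. The virtual surplus $\psi_k(u)=u+\rho_k(u)/\rho_k'(u)$ satisfies $\psi_k'>0$.*

The last condition is strict concavity of revenue and strict convexity of cost. Linear curves with an interior fluid solution satisfy the assumption.

The marginal profit of type $k$ at the fluid solution is $\kappa_k=\sigma_kp_k+\psi_k(0)$. The first-order conditions give

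$$
\kappa_i+\kappa_j\le0\ \text{ on }E,\qquad \kappa_i+\kappa_j=0\ \text{ on }E^*,\qquad \sum_k\kappa_kr_k=0. \tag{1}
$$

### 2.2. The Waiting Game

We use uniformized time. Let $\Lambda=\sum_k\rho_k(\underline u_k)$. A period has length $1/(\Lambda\eta)$, and the system starts empty.

In period $t$ one newcomer arrives, called agent $t$. Independently of the past, he has type $k$ and surplus at least $u$ with probability $\rho_k(u)/\Lambda$. He chooses to **join**, **leave** or **wait**. An agent who waits is a *bystander*. After the newcomer has moved, the bystanders from earlier periods are polled once each, in uniformly random order, and have the same three choices. Prices and matches are updated after every move. Types, polls and moves are public as they occur. Surpluses are private.

We describe a price by its *surcharge* $y$: a customer pays $p_k+y$, and a server receives $p_k-y$. An agent who joins gets $u-y$, and one who leaves gets $0$. As in the holding cost model of Varma et al. (2023), the operator pays $s_k>0$ per unit time for each queued agent. A bystander bears his own cost $d_k>0$ per unit time, for instance $d_k=s_k$. Each wait therefore costs him $\theta_k=d_k/(\Lambda\eta)$.

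A *policy* sets bounded surcharges, of either sign, and chooses matches, as a function of the public history. A *plan* for the agent who moves at a history $\omega$ prescribes his move there and at all his later histories.

**Definition 1.** An *equilibrium* assigns to each history $\omega$ at which an agent moves a law $\nu_\omega$ on pairs (surplus, plan), with two properties.

1. At an agent's first history his surplus has its prior law. At a later history, $\nu_\omega$ is the law at his previous history conditioned on waiting, whenever waiting had positive probability.
2. For $\nu_\omega$-almost every pair, the plan is optimal from $\omega$ for that surplus, when the move of every other agent at each history $\omega'$ is drawn from $\nu_{\omega'}$.

This is perfect Bayesian equilibrium with independent types (Fudenberg and Tirole 1991), written in distributional form. In equilibrium play, each agent draws a pair at his first history and follows its plan.

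**Proposition 1.** *Every policy has an equilibrium.*

Let $\Pi_T$ be the operator's expected receipts minus holding costs in the first $T$ periods. The *profit loss* per unit time is

$$
L_T=\eta\gamma^*-\Lambda\eta\,\Pi_T/T .
$$

### 2.3. Surcharge Policies and Max-Weight Matching

**Definition 2.** A *surcharge policy* posts to type $k$ the surcharge $f_k(q_k)$, where $q_k$ is the current length of queue $k$ and $f_k$ is bounded and nondecreasing with $f_k(0)=0$. It has *$K$ prices* if each $f_k$ takes at most $K$ values. An agent who joins is matched at once with an agent from a longest nonempty neighboring queue in $E^*$. If there is none, he enters his own queue.

This matching rule is the modified max-weight rule of Varma et al. (2023). Their two-price policy is a surcharge policy with $K=2$. So is their fluid pricing policy, whose full buffer acts as a prohibitive surcharge.

## 3. Profit Loss in the Large-Scale Regime

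### 3.1. Decomposition of the Loss

Let $k_t$ and $u_t$ be the type and surplus of agent $t$. Let $J_t$ indicate that he eventually joins, let $y_t$ be the surcharge he pays (zero if $J_t=0$), and let $w_t$ be his number of waits. His *misallocation* is

$$
a_t=|u_t|\,\mathbb 1\{J_t\ne\mathbb 1\{u_t>0\}\}.
$$

A *dropout* is an eligible agent who leaves. At the start of period $t$, let $q_k(t)$ be the queue lengths, $B_t$ the number of bystanders, and $X_t=B_t+\sum_kq_k(t)$ the number of agents present. Let $\mathcal F_t$ be the public history when agent $t$ first moves, including his type.

The first lemma is Myerson's identity in this setting.

**Lemma 1.** *Let $U_t(u)\ge0$ be the optimal payoff of agent $t$ with surplus $u$, given $\mathcal F_t$. In every equilibrium, with $k=k_t$,*

$$
\mathbb E[y_t+\theta_kw_t\mid\mathcal F_t]=\mathbb E[J_t\psi_k(u_t)\mid\mathcal F_t]-U_t(\underline u_k). \tag{2}
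$$

*Under a surcharge policy, $U_t(\underline u_k)=0$ and*

$$
\mathbb E[y_t\mid\mathcal F_t]\le C\,\mathbb P(\text{agent }t\text{ is a dropout}\mid\mathcal F_t). \tag{3}
$$

Through (2), the operator ends up paying for the time of bystanders as well.

**Proposition 2.** *For every policy and equilibrium, $L_T\ge c(\eta\langle a\rangle+\langle X\rangle)-o(1)$. For a surcharge policy, also $L_T\le C(\eta\langle a\rangle+\langle X\rangle)+o(1)$.*

Propositions 1 and 2 and Lemma 1 are proved in Appendix A.

### 3.2. Ramp Policy

The *ramp policy* with $K$ prices uses, for every type,

$$
f(q)=\Delta\min\{q,K-1\},\qquad \Delta=(K\eta)^{-1/2}. \tag{4}
$$

**Theorem 1.** *Consider any bipartite graph under Assumption 1. For all sufficiently large $\eta$ and all $2\le K\le\eta^{1/3}$, every equilibrium of the ramp policy satisfies*

$$
\limsup_{T\to\infty}L_T\le C\sqrt{\eta/K}.
$$

The theorem follows from Proposition 2 and the next two lemmas, which are proved in Appendix B. The first says that small price steps leave little to gain from timing.

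**Lemma 2.** *In the setting of Theorem 1, $\eta\langle a\rangle+\langle B\rangle\le C\sqrt{\eta/K}$.*

The second controls the queues. We must exclude equilibria in which repeated boycotts let in the agents whom the surcharge should deter. Inequality (3) does this, because a surcharge that is paid must also cause dropouts.

**Lemma 3.** *In the setting of Theorem 1, $\limsup_{T\to\infty}\langle X\rangle\le C\sqrt{\eta/K}$.*

### 3.3. Lower Bound

We begin with a bound for all policies.

**Proposition 3.** *On any bipartite graph under Assumption 1, and for $\eta\ge1$, every equilibrium of every policy satisfies $\liminf_{T\to\infty}L_T\ge c\eta^{1/3}$.*

Our main result shows that few prices do much worse.

**Theorem 2.** *Consider a single link under Assumption 1, with $\eta\ge 1$. Every equilibrium of every surcharge policy with $K$ prices satisfies*

$$
\liminf_{T\to\infty}L_T\ge c\sqrt{\eta/K}.
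$$

*In particular, the two-price policy loses $\Omega(\sqrt\eta)$ for every choice of thresholds and second prices.*

The central step is that a high surcharge has no effect until the backlog is large. Let $r$ be the common fluid rate of the two sides, and put $\delta=\max_kd_k/(2r\eta)$.

**Lemma 4 (Unraveling).** *There is an absolute constant $C_0$ such that, in the setting of Theorem 2, the following holds almost surely for every integer $Z\ge C_0K$. An agent who moves while at most $Z$ agents of his side are present does not pay a surcharge above $C_0K\delta Z$, and does not leave if his surplus exceeds $C_0K\delta Z$.*

The proofs are in Appendix C. Combining the bounds, and using only $\lfloor\eta^{1/3}\rfloor$ prices when more are allowed, gives the following.

**Corollary 1.** *On a single link under Assumption 1, the least loss among surcharge policies with $K\ge2$ prices is $\Theta(\eta^{1/3}+\sqrt{\eta/K})$ as $\eta\to\infty$, uniformly in $K$. This holds whether a policy is judged by its best or by its worst equilibrium.*

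**Remark 1 (Intuitive explanation of $\sqrt{\eta/K}$).** Suppose there are two prices, a distance $\Delta$ apart. Let $z$ be the smallest backlog at which any customer pays the higher one. That customer could instead wait for as long as the backlog stays below $z$. During this time nobody joins at the high price, so the queue drains. He obtains the low price with probability of order $z^{-1/2}$, at an expected waiting cost of order $\sqrt z/\eta$. This is profitable unless $z\gtrsim\eta\Delta$.

A price step of size $\Delta$ thus holds back about $\eta\Delta$ bystanders. On the other hand, $K$ such steps change the arrival rate by a fraction $K\Delta$, which leaves a backlog of at least $1/(K\Delta)$. The two terms balance at $\sqrt{\eta/K}$. With more than two prices, a waiting agent also risks a price increase, and the proof of Lemma 4 has to account for this.

## 4. Conclusion

When agents can wait, two prices no longer suffice among surcharge policies. On a single link the loss with $K$ prices is of order $\eta^{1/3}+\sqrt{\eta/K}$, and a ramp achieves this order on every network and in every equilibrium.

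Theorem 2 uses the single link, public moves, random polling, and prices that depend on the queue length and start at their fluid values. We do not claim it for general networks, other base prices or policies with memory. The number of prices needed in those cases remains open.

# E-Companion

## Appendix A. Equilibrium Analysis

Fix $\eta$ and a policy. Let $\bar y$ bound $|u|+|y|$, and put $\bar w=\bar y/\min_k\theta_k$. Leaving gives zero, so an optimal plan from any history waits at most $\bar w$ times in expectation.

### A.1. Proof of Proposition 1

Round the surpluses to a grid of mesh $1/m$, and forbid waiting from period $m$ on. The first $m$ periods form a finite game with perfect recall, which has a sequential equilibrium (Kreps and Wilson 1982).

Under completely mixed strategies the public posterior is a product over agents, and an agent's factor changes only at his own moves. The same holds for the limiting beliefs. Define $\nu^m_\omega$ by drawing the mover's surplus from this belief and his plan from his behavior strategy. These laws satisfy Definition 1 in the finite game.

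There are countably many histories, and the pairs (surplus, plan) form a compact metrizable space in the product topology. Along a subsequence, $\nu^m_\omega\to\nu_\omega$ weakly for all $\omega$. The plans that make a given move at $\omega$ form an open and closed set. Hence all move probabilities converge, and property 1 passes to the limit.

For a plan $\pi$, let $\pi^j$ be the plan that leaves instead of waiting a $(j+1)$st time. If $\pi$ is optimal, this loses at most $\bar y\bar w/j$ by Markov's inequality. Write $\mathcal V^m$ and $\mathcal V$ for payoffs from $\omega$ against $\nu^m$ and $\nu$. For fixed $j,j'$ and large $m$, we have $\nu^m_\omega$-almost surely

$$
\mathcal V^m(u,\pi^j)\ge\max_{\tilde\pi}\mathcal V^m(u,\tilde\pi^{j'})-\bar y\bar w/j .
$$

Both sides involve finitely many histories, so they are continuous in $(u,\pi)$ and converge uniformly. The inequality therefore holds for $\mathcal V$, $\nu_\omega$-almost surely, for all $j,j'$. Finally, $\mathcal V(u,\pi^j)\to\mathcal V(u,\pi)$ for every plan, by dominated convergence for the gain and monotone convergence for the waiting cost. This gives property 2. ∎

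### A.2. Proof of Lemma 1

Condition on $\mathcal F_t$. The payoff of a plan is $u$ times its joining probability, minus a cost that does not depend on $u$. So $U_t$ is convex and Lipschitz, and $U_t'(u)=\mathbb E[J_t\mid u_t=u]$ almost everywhere. Integration by parts gives

$$
\mathbb E[U_t(u_t)]=U_t(\underline u_k)+\mathbb E[J_t(u_t-\psi_k(u_t))].
$$

The left side also equals $\mathbb E[J_tu_t-y_t-\theta_kw_t]$, which proves (2).

Since $\psi_k\rho_k'=(u\rho_k)'$, we have

$$
\mathbb E[\mathbb 1\{u_t>0\}\psi_k(u_t)]=0. \tag{5}
$$

Under a surcharge policy an agent with $u<0$ leaves at once, so $U_t(\underline u_k)=0$. Then (2), (5) and monotonicity of $\psi_k$ give

$$
\mathbb E[y_t]\le-\mathbb E[\mathbb 1\{\text{dropout}\}\psi_k(u_t)]\le|\psi_k(0)|\,\mathbb P(\text{dropout}).\qquad∎
$$

### A.3. Proof of Proposition 2

We first bound the effects of the horizon. Markov's inequality gives the first estimate below. The second holds because $X$ rises by at most one per period, so that $X_t^2\le2\sum_{v\le t}X_v$. For $t\le T$,

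$$
\mathbb P(w_t>T-t\mid\mathcal F_t)\le\frac{\bar w}{T-t+1},\qquad \mathbb E[X_t]\le\sqrt{2T\langle X\rangle}. \tag{6}
$$

Hence $\mathbb E[B_{T+1}]=O(\log T)$. The payments and waits of agents $1,\dots,T$ after period $T$ therefore have expected total $O(\log T)$. In particular, $\langle w\rangle=\langle B\rangle+o(1)$.

By (2), the expected receipt from agent $t$, with $k=k_t$, is

$$
\mathbb E\big[J_t\kappa_k+J_t(\psi_k(u_t)-\psi_k(0))-\theta_kw_t-U_t(\underline u_k)\big].
$$

By (1) and (5), $\gamma^*/\Lambda=\mathbb E[\mathbb 1\{u_t>0\}(\psi_k(u_t)-\psi_k(0))]$. Put

$$
\tilde a_t=(\mathbb 1\{u_t>0\}-J_t)(\psi_k(u_t)-\psi_k(0)).
$$

Assumption 1 gives $ca_t\le\tilde a_t\le Ca_t$. Subtracting, we obtain

$$
L_T=\Lambda\eta\langle\tilde a\rangle+\langle d_kw\rangle+\Big\langle\sum_ls_lq_l\Big\rangle+\Lambda\eta\langle U(\underline u_k)\rangle-\Lambda\eta\langle J\kappa_k\rangle+o(1).
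$$

The fourth term is nonnegative, and it vanishes for a surcharge policy. In the fifth term, group the agents matched by period $T$ into pairs. By (1), each pair contributes a nonnegative amount, which is zero for a surcharge policy. The agents still present contribute at most $C\eta\,\mathbb E[X_{T+1}]/T$ in absolute value. By (6) this is $o(1)(1+\langle X\rangle)$, and both bounds follow. ∎

## Appendix B. Analysis of the Ramp Policy

Under any surcharge policy, waiting at a zero surcharge is strictly worse than the better of joining and leaving. So at every history, on or off the equilibrium path:

> **(D)** Nobody waits at a zero surcharge. An eligible agent who is offered a zero surcharge joins, and an agent with negative surplus leaves.

Two neighboring queues in $E^*$ are never both nonempty. By (D), an eligible newcomer of type $l$ who has a nonempty neighboring queue joins at once. He removes an agent from a queue of length $\hat q_l=\max_{k\sim l}q_k$.

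The order of service within a queue affects no payoff, so we take it to be last-in-first-out. An agent removed from a queue of length $q$ has then paid $f(q-1)$. Set $f(-1)=0$.

Let $V'$ and $V''$ be the two sides of a component of $(V,E^*)$, in either order. Since $\chi^*$ has marginals $r$,

$$
\sum_{l\in V'}r_lf(\hat q_l-1)\ \ge\ \sum_{l\in V'}\sum_{k\sim l}\chi^*_{kl}f(q_k-1)=\sum_{k\in V''}r_kf(q_k-1). \tag{7}
$$

In this appendix, $Z=\sqrt{\eta/K}$, and $\epsilon=(K-1)\Delta$ is the largest surcharge. Then

$$
\eta\Delta=Z,\qquad \frac1{2Z}\le\epsilon\le\frac1Z,\qquad K\le Z,\qquad \eta\epsilon\le Z^2 .
$$

### B.1. Proof of Lemma 2

The payoff of agent $t$ is $u_t^+-a_t-y_t-\theta_{k_t}w_t$. He could instead join at once if eligible, and leave otherwise. Hence

$$
\mathbb E[a_t+y_t+\theta_{k_t}w_t]\le\frac1\Lambda\sum_kr_k\,\mathbb E[f(q_k(t))].
$$

Counting only the surcharges of agents removed by newcomers, and using (7), we get

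$$
\langle y\rangle\ge\frac1\Lambda\sum_kr_k\langle f(q_k-1)\rangle .
$$

Since $f(q)-f(q-1)\le\Delta$, subtraction gives $\langle a+\theta w\rangle\le\Delta$. Multiply by $\eta$ and use $\langle B\rangle\le\langle w\rangle$. ∎

### B.2. Proof of Lemma 3

We write $e_T$ for any term of size $o(1)(1+\langle X\rangle)$.

**Step 1: queues on the same side are balanced.** Define

$$
D=\sum_lr_l(\hat q_l-q_l)=\sum_{(i,j)\in E^*}\chi^*_{ij}\big[(\hat q_i-q_j)+(\hat q_j-q_i)\big].
$$

Every difference in the last sum is nonnegative. So two queues with a common neighbor differ by at most $CD$. By connectivity, so do any two queues on the same side of a component.

Let $X^l$ be the number of type $l$ agents present. An eligible newcomer of type $l$ increases $\sum_k(X^k)^2$ by at most $2X^l-2\hat q_l+1$. No other move increases this sum. Its expected increase in period $t$ is therefore at most $\mathbb E[1+2B_t-2D_t/\Lambda]$. The sum starts at zero and is nonnegative, so Lemma 2 gives

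$$
\langle D\rangle\le CZ. \tag{8}
$$

Now fix a component of $(V,E^*)$. Until the last paragraph, sums over agents run over this component. Let $Y_t$ be its number of customers minus its number of servers present at the start of period $t$. If $q_k(t)>0$, some queue on the opposite side is empty, so all queues on that side are at most $CD_t$. Thus

$$
q_k(t)>0\quad\Longrightarrow\quad\sigma_kY_t\ge q_k(t)-CD_t-B_t. \tag{9}
$$

Let $\xi_t=\sigma_{k_t}$ if agent $t$ is eligible and belongs to the component, and $\xi_t=0$ otherwise. These variables are independent with mean zero. The imbalance $Y$ changes by $\xi_t$ at an arrival and by $-\sigma_k$ at a dropout of type $k$. Matches do not change it.

**Step 2: dropouts, weighted by the imbalance.** Call an agent *marginal* if $0<u\le\epsilon$. This has probability at most $C\epsilon$, and every dropout is marginal. An agent's optimal payoff lies between $(u-\epsilon)^+$ and $u^+-\theta_k\mathbb E[w]$. Hence

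$$
\mathbb E[w_t\mid\mathcal F_t,u_t]\le C\eta\epsilon\le CZ^2. \tag{10}
$$

For a dropout $t$, let $Y_t'$ be the imbalance just before he leaves. Expanding $\mathbb E[Y_{T+1}^2]\ge0$ over the changes of $Y$ gives

$$
\mathbb E\sum_{\text{dropouts by period }T}\sigma_{k_t}Y_t'\le T .
$$

We now replace $Y_t'$ by $Y_t$. The difference is at most $1+|\xi_{t+1}+\dots+\xi_{t+w_t}|$, plus the number of other dropouts during the stay of agent $t$.

By Wald's second identity and (10), the first part has mean at most $CZ$ given that agent $t$ is marginal. Its total is thus at most $CT\epsilon Z\le CT$.

The total of the second part is at most the number of pairs of marginal agents in which the later one arrives while the earlier one is a bystander. By (10), the expected number of such pairs is at most $C\epsilon\cdot T\epsilon Z^2\le CT$.

By (6), the agents $t\le T$ who drop out after period $T$ add only $e_T$ to the average. Therefore

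$$
\langle\sigma Y\,\mathbb 1\{\text{dropout}\}\rangle\le C+e_T .
$$

A dropout is marginal, and by (D) he found his own queue nonempty on arrival. So (9), (8) and Lemma 2 give

$$
\langle(\sigma Y)^-\mathbb 1\{\text{dropout}\}\rangle\le C\epsilon\langle D+B\rangle\le C .
$$

Add the last two bounds. Since $\sigma_{k_t}Y_t$ is determined by $\mathcal F_t$, inequality (3) yields

$$
\langle y\,(\sigma Y)^+\rangle\le C+e_T. \tag{11}
$$

**Step 3: from arrival times to matching times.** Let $t'$ be the period in which agent $t$ is matched or leaves, truncated at $T$. Then $|Y_{t'}-Y_t|$ is at most $2+|\xi_{t+1}+\dots+\xi_{t'}|$, plus the number of dropouts in periods $t,\dots,t'-1$.

Since $\sum_t(t'-t)\le\sum_tX_t$, Wald's identity and the Cauchy–Schwarz inequality bound the average of the first part by $2+\sqrt{\langle X\rangle}$. In the second part, a dropout who arrived in period $v$ is counted by at most $X_v+w_v+1$ agents. By (10), the average of this part is at most $C\epsilon(\langle X\rangle+Z^2)$. As $y_t\le\epsilon$, (11) becomes

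$$
\big\langle y_t(\sigma_{k_t}Y_{t'})^+\big\rangle\le C+\epsilon\sqrt{\langle X\rangle}+C\epsilon^2\langle X\rangle+e_T .
$$

Keep on the left only the agents removed by newcomers. By (7) and then (9), the left side is at least

$$
\frac1\Lambda\sum_kr_k\big\langle f(q_k-1)(\sigma_kY)^+\big\rangle\ \ge\ \frac\epsilon\Lambda\sum_kr_k\langle q_k-K-CD-B\rangle ,
$$

where $k$ runs over the component. Here we used $f(q_k-1)=\epsilon$ for $q_k\ge K$.

Divide by $\epsilon$, sum over the components, and use (8) and Lemma 2. This gives

$$
\langle X\rangle\le C\big(Z+\sqrt{\langle X\rangle}+\epsilon\langle X\rangle\big)+e_T .
$$

Since $\epsilon\le\eta^{-1/3}$, the lemma follows for large $\eta$. ∎

## Appendix C. Lower Bounds

In this appendix $\xi_t=\sigma_{k_t}\mathbb 1\{u_t>0\}$. These variables are independent and identically distributed, with mean zero and positive variance.

### C.1. Proof of Proposition 3

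Consider periods $t,\dots,t+n-1$. Equally many customers and servers are matched in this window. Hence the sum of $\sigma_{k_v}J_v$ over the window is at most $X_t+X_{t+n}$ in absolute value.

For any $\epsilon>0$, we have $|\xi_v-\sigma_{k_v}J_v|\le\mathbb 1\{|u_v|\le\epsilon\}+a_v/\epsilon$. Therefore

$$
c\sqrt n\le\mathbb E\Big|\sum_v\xi_v\Big|\le\mathbb E[X_t+X_{t+n}]+Cn\epsilon+\frac1\epsilon\sum_v\mathbb E[a_v].
$$

Take $n=\lceil\eta^{2/3}\rceil$, and take $\epsilon$ to be a small constant times $n^{-1/2}$. Averaging over $t$ gives $c\eta^{1/3}\le\langle X\rangle+\eta\langle a\rangle+o(1)$. Now apply Proposition 2. ∎

### C.2. Proof of Lemma 4

We treat customers, with surcharge function $f$. The proof for servers is the same. All constants in this proof are absolute.

Call a history *regular* if nobody in it has waited at a zero surcharge. By (D), equilibrium play preserves regularity. In a regular history, at the start of each period at most one side is present, and the queue of a side that is present is nonempty. This follows by induction. A newcomer from the absent side faces a zero surcharge and does not wait. After the newcomer's move the queue cannot shrink during the period, and anyone who waits sees a nonempty queue.

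**Step 1: the cost of being served.** For a history $\omega$ at which a customer moves, let $\operatorname{cost}(\omega)$ be the infimum of his expected surcharge plus waiting cost, over plans that never leave. Let $h(z)$ be the supremum of $\operatorname{cost}(\omega)$ over regular histories with at most $z$ customers present, the mover included. The supremum includes histories off the equilibrium path. Set $h(z)=0$ for $z\le1$.

Then $h$ is nondecreasing and $0\le h\le\max f$. Optimality gives:

> **(O)** At a regular history with at most $z$ customers present, no customer joins at a surcharge above $h(z)$, and no customer with surplus above $h(z)$ leaves.

It therefore suffices to show that $h(Z)\le C_0K\delta Z$ for $Z\ge C_0K$.

Fix a regular history with at most $z$ customers present, and tag the mover. In all the plans below he joins as soon as he is offered a zero surcharge, so the history stays regular.

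Call a later period a *step* if its newcomer is eligible. Let $z_i=z+S_i$, where $S$ rises by one at a customer step and falls by one at a server step. Both sides have fluid rate $r$, so $S$ is a simple symmetric random walk. Waiting for one step costs at most $\delta$ in expectation. While the tagged customer waits, every eligible server joins and removes a customer. So from step $i$ until the next step at most $z_i$ customers are present, apart from ineligible newcomers, who leave at once.

The tagged customer does not observe whether a newcomer who leaves at once was eligible. This has no effect on later play, so he can sample it privately from its conditional law. Randomized plans do no better than pure ones, so we may let his plan depend on $S$.

Let him wait for one step and then switch to a nearly optimal plan. This gives

$$
h(z)\le\delta+\tfrac12\big(h(z+1)+h(z-1)\big)\qquad(z\in\mathbb Z).
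$$

Thus $h(z_i)+\delta i$ is a submartingale. The slope $m(x)=h(x)-h(x-1)\ge0$ satisfies

$$
m(x+1)\ge m(x)-2\delta. \tag{12}
$$

**Step 2: backlogs at which a better price is within reach.** Fix an integer $Z\ge\max\{K,169\}$ with $h(Z)>0$. Put

$$
n=8Z,\quad R=18Z,\quad b=\lceil12\sqrt Z\rceil\le Z,\quad \ell=\sqrt{Z/K},\quad \Gamma=\frac{h(Z)}{2K},\quad M=\max_{x\le R}m(x).
$$

Let $g(x)$ be the largest value of $f$ that is at most $h(x)$, and let $\tau(x)=\max\{q\le R:f(q)\le h(x)\}$. Both functions are nondecreasing with fewer than $K$ jumps, and $f(\tau(x))\le g(x)$.

At each $x$ with $\tau(x)>\tau(x-1)$, place the mass $\ell+(\tau(x)-\tau(x-1))/\ell$. The total mass is at most $K\ell+R/\ell=19\sqrt{KZ}$. Call $x\in\{1,\dots,Z\}$ *steep* if some interval $(x,x+v]$, with $v\ge1$ an integer, has mass greater than $v$.

Take the smallest steep $x$, cover $[x,x+v)$, and repeat with the smallest uncovered steep point. The intervals $(x,x+v]$ are disjoint and each contains a jump. So the cover has at most $K$ intervals, of total length at most $19\sqrt{KZ}$. An uncovered $x$ is not steep, and therefore

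$$
\tau(x+v)-\tau(x)\le\ell\,(v-\ell)^+\qquad(v\ge1). \tag{13}
$$

Let $A$ be the set of uncovered $x\in\{1,\dots,Z\}$ with $h(x-1)\ge g(x)+\Gamma$. On an interval where $g$ is constant, the points that fail this inequality form an initial segment $[x_1,x_2]$. On that segment

$$
\sum m\le h(x_2-1)-h(x_1)+2M\le\Gamma+2M .
$$

Hence $A$ is a union of at most $2K$ intervals, and

$$
\sum_{x\in A}m(x)\ge h(Z)-K(\Gamma+2M)-19M\sqrt{KZ}\ge\tfrac12h(Z)-21M\sqrt{KZ}. \tag{14}
$$

**Step 3: a deviation.** Start from $z\le2Z$. Call an index $i\in[n,2n)$ *ready* if

$$
z_i\in A,\qquad |z_i-z|\le b,\qquad z_{i-j}-z_i\le\ell+\frac j{2\ell}\quad(0\le j\le i).
$$

Suppose that $i$ is ready and the tagged customer is still waiting just before step $i+1$. We claim that the queue is then at most $\tau(z_i)+1$.

The last $j$ steps contain $(j+z_{i-j}-z_i)/2$ server steps. For $j=i$ this exceeds $z$, so some customer has joined since the start. Say that the last one joined at or after step $i-j$ and before the next step. All counts are at most $z+2n\le R$, so by (O) he left the queue at length at most $\tau(z_{i-j})+1$.

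Put $v=z_{i-j}-z_i$. If $v\le0$, the claim follows by monotonicity. If $v\ge1$, then (13) and readiness give $\tau(z_{i-j})-\tau(z_i)\le j/2$. At least $j/2$ servers have arrived since, which proves the claim.

Say that a *chance* occurs at step $i+1$ if $i$ is ready, step $i+1$ is a server step, and the tagged customer is polled first. At a chance he is offered a surcharge of at most

$$
f(\tau(z_i))\le g(z_i)\le h(z_{i+1})-\Gamma .
$$

Let him join at the first chance. If there is none, he switches to a nearly optimal plan at step $2n$. If he has joined earlier at a zero surcharge, continue the walk and replace "polled first" by independent coins of bias $1/R$.

Let $\zeta$ be the step of the first chance, or $2n$ if there is none. Since $h(z_\zeta)\ge\Gamma$ at a chance, the infimum of his expected cost is at most

$$
\mathbb E[h(z_\zeta)+\delta\zeta]-\Gamma\,\mathbb P(\text{a chance occurs}).
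$$

This expression is nonnegative, so it also bounds $h(z)=0$ when $z\le1$.

Given the walk, let $\mathcal N\le n\le R$ count the ready indices that are followed by a server step. At each of them he is polled first with conditional probability at least $1/R$. So a chance occurs with conditional probability at least $1-(1-1/R)^{\mathcal N}\ge\mathcal N/(2R)$. Optional stopping for the submartingale now gives

$$
h(z)+\Gamma\phi(z)\le\mathbb E[h(z+S_{2n})]+2n\delta,\qquad \phi(z)=\frac1{4R}\sum_{i=n}^{2n-1}\mathbb P_z(i\text{ is ready}), \tag{15}
$$

for all $z\le2Z$. For $z>2Z$ no index is ready, so $\phi(z)=0$.

**Step 4: summing over starting points.** The term $\mathbb E[h(z+S_{2n})]-h(z)$ in (15) is the risk of a price increase. We cancel it with a suitable weight. Write $S=S_{2n}$, and put

$$
\tilde h(z)=h(\min\{z,2Z\}),\qquad W(z)=\tilde h(z+2b)-\tilde h(z-2b).
$$

Then $0\le W\le4bM$ and $\sum_zW(z)=4b\,h(2Z)$. We claim that

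$$
\sum_{z\in\mathbb Z}W(z)\big(\mathbb E[\tilde h(z+S)]-\tilde h(z)\big)=0. \tag{16}
$$

Indeed, $\tilde h$ is a finite linear combination of the functions $\mathbb 1\{z\ge x\}$. So the sum is a quadratic form with kernel

$$
\beta(x,x')=\sum_{z=x-2b}^{x+2b-1}\big(\mathbb P(z+S\ge x')-\mathbb 1\{z\ge x'\}\big).
$$

The substitution $z\mapsto x+x'-1-z$ and the symmetry of $S$ give $\beta(x,x')=-\beta(x',x)$. This proves (16).

For every integer $z$,

$$
\Gamma\phi(z)\le\mathbb E[\tilde h(z+S)]-\tilde h(z)+2n\delta+M\,\mathbb E(S-|z-2Z|)^+ .
$$

For $z\le2Z$ this follows from (15). For $z>2Z$ it follows from $\phi(z)=0$ and the bound $M$ on the slope of $\tilde h$. Also $\sum_z\mathbb E(S-|z-2Z|)^+=\mathbb E[(S^+)^2]=n$. Multiplying by $W(z)$ and summing, we obtain

$$
\Gamma\sum_zW(z)\phi(z)\le4bn\big(2\delta h(2Z)+M^2\big). \tag{17}
$$

To bound the left side from below, fix $x\in A$ and $i\in[n,2n)$, and run the walk backward from $z_i=x$. Readiness becomes the event

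$$
|S_i|\le b,\qquad S_j\le\ell+j/(2\ell)\ \text{ for all }j\le i .
$$

The first condition fails with probability at most $2n/b^2\le1/9$. The second fails with probability at most $1/e$, by the maximal inequality for the supermartingale $\exp(S_j/\ell-j/(2\ell^2))$. So the event has probability at least $1/2$. Moreover, $W(z)\ge h(x+b)-h(x-b)$ whenever $|z-x|\le b$. As $n/(8R)=1/18$,

$$
\sum_zW(z)\phi(z)\ge\frac1{18}\sum_{x\in A}\big(h(x+b)-h(x-b)\big). \tag{18}
$$

For any interval $I$ of integers,

$$
\sum_{x\in I}\big(h(x+b)-h(x-b)\big)\ge b\sum_{x\in I}m(x)-2\delta b^3. \tag{19}
$$

If $|I|\ge b$, each slope $m(x)$ with $x\in I$ appears at least $b$ times on the left. If $|I|<b$, use $h(x+b)-h(x)\ge b\,m(x)-2\delta b^2$, which follows from (12).

**Step 5: conclusion.** Write $H=h(Z)$ and $H'=h(19Z)$. Combining (14) with (17)–(19) gives

$$
\frac H{2K}\Big(\frac H2-21M\sqrt{KZ}-4K\delta b^2\Big)\le72n\big(2\delta H'+M^2\big).
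$$

Solving this quadratic inequality,

$$
H\le C\big(K\delta Z+M\sqrt{KZ}+\sqrt{K\delta ZH'}\big).
$$

By (12), the slope stays at least $M/2$ for a distance $M/(4\delta)$ after the point where it equals $M$. Hence $H'\ge\frac M2\min\{Z,M/(4\delta)\}$, and so $M\le2H'/Z+\sqrt{8\delta H'}$. It follows that

$$
H\le C\big(K\delta Z+H'\sqrt{K/Z}+\sqrt{K\delta ZH'}\big)\le C_1K\delta Z+\frac{H'}{38},
$$

provided $Z\ge C_2K$, for absolute constants $C_1,C_2$. Equivalently,

$$
\frac{h(Z)}Z\le C_1K\delta+\frac12\cdot\frac{h(19Z)}{19Z}.
$$

This also holds when $h(Z)=0$. Since $h$ is bounded, iteration gives $h(Z)\le2C_1K\delta Z$. Take $C_0=\max\{2C_1,C_2\}$. ∎

### C.3. Proof of Theorem 2

Let $Z=\lfloor c_1\sqrt{\eta/K}\rfloor$, where $c_1>0$ is a small constant chosen below. Let $C_3\ge C_0$ be a large constant. If $Z<C_3K$, then $K\ge c\eta^{1/3}$, and the theorem follows from Proposition 3. So assume $Z\ge C_3K$, and put $\epsilon=C_0K\delta Z$. Then $\epsilon Z\le Cc_1^2$.

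Consider the $Z^2$ periods that start at $t$, and the following two events.

- $\mathcal E_1$: the partial sums of $\xi$ over the window stay in $[-0.4Z,0.4Z]$ and end above $0.3Z$.
- $\mathcal E_2$: at most $Z/20$ newcomers in the window have surplus in $(0,\epsilon]$.

By Donsker's theorem, $\mathbb P(\mathcal E_1)\ge p_0$ for a constant $p_0>0$, once $C_3$ is large. The expected number of newcomers counted in $\mathcal E_2$ is at most $C\epsilon Z^2\le Cc_1^2Z$. By Markov's inequality we can choose $c_1$ so that $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge p_0/2$. Both events are independent of the past.

Suppose that $X_t<Z/8$ and both events occur. Equilibrium histories are regular. So while one side is continuously present, its count rises by at most the oscillation of the partial sums. Throughout the window, each side therefore has at most $Z/8+0.8Z+2\le Z$ agents present.

By Lemma 4, every dropout in the window then has surplus at most $\epsilon$. Discard all agents present at $t$, which changes the imbalance by at most $Z/8$, and all newcomers counted in $\mathcal E_2$. This shows that at the end of the window customers outnumber servers by at least

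$$
0.3Z-Z/8-Z/20=Z/8 .
$$

Hence, for every $t$,

$$
\mathbb P(X_t\ge Z/8)+\mathbb P(X_{t+Z^2}\ge Z/8)\ge p_0/2 .
$$

Thus $\liminf_{T\to\infty}\langle X\rangle\ge p_0Z/32$, and Proposition 2 completes the proof. ∎
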